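# Limits of Sensitivity Analysis for Weighted Causal Decompositions with Logistic Weights and an Independent Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Visoki, Barzilay and Pimentel give a sensitivity interval for causal decompositions whose observed and ideal weights are both logistic and differ by a factor of at most $\Lambda$. We study how much it can be shortened when the confounder is conditionally independent of one covariate that enters the logit linearly. Suppose that this covariate predicts the exposure and has $2k+1\ge5$ equally spaced levels, and that the intervention does not depend on the confounder. Then the identified set is a single point for every $\Lambda\le 1/(1-\lambda_k)$, where $\lambda_k$ is the largest zero of the $k$th Legendre polynomial. An example shows that this threshold is sharp. We next assume only that the ideal weights are logistic. For binary outcomes, finite covariates, overlap and fixed $\Lambda>1$ below the threshold, the shortest uniformly valid confidence interval has length of order $n^{-1/4}$ at logistic distributions. The lower bound holds for arbitrary covariates and grows exponentially in $\sqrt\Lambda$, so no valid interval shrinks once $\Lambda$ exceeds a constant multiple of $\log^2n$. Finally, with a continuous covariate and a fully independent confounder on which the intervention may depend, the threshold equals the largest observed weight or reciprocal weight.

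## 1 Introduction

A causal decomposition asks how much of a disparity between two groups would disappear if both had the same distribution of a modifiable exposure (Jackson, 2021). The answer can guide the choice of an intervention, but it may be distorted by unmeasured confounding. Shen et al. (2025) address this problem with a marginal sensitivity model (MSM), which bounds the ratio of the ideal to the observed weights by $\Lambda$. In the Adolescent Brain Cognitive Development (ABCD) Study, they find that $\Lambda=1.09$ explains away the estimated benefit of equalizing parental support between sexual minority and heterosexual youth.

Their coverage theorem has an unusual hypothesis: the observed weights *and* the ideal weights follow logistic models. Their interval makes no use of the second model. They also calibrate in the manner of Imbens (2003), whose confounder is independent of the measured covariates, although they do not assume this independence themselves. A mixture of logistic curves is rarely logistic, so these conditions together may carry information that MSM bounds discard. We quantify that information.

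### Methodological contributions

We assume that the confounder is independent of one covariate given the others, and that this covariate predicts the exposure and enters the ideal logit linearly. It may affect the outcome in any way. The first three results concern a *non-allowable* confounder, meaning one on which the intervention does not depend.

1. If the observed propensity score is also logistic and the covariate has $2k+1$ equally spaced levels, there is no confounding at all up to an explicit threshold $\Lambda_k$ of order $k^2$. The threshold cannot be increased (Theorem 1).
2. Below the threshold, under overlap and for bounded outcomes, the bias is controlled by the square root of the lack of fit of the observed logistic model (Theorem 2).
3. Suppose the outcome is binary and coverage may not rely on the observed model being exactly logistic. At every logistic distribution with overlap and outcome risks bounded away from 0 and 1, the expected length is at least $c\min\{1-\Lambda^{-1},e^{c\sqrt\Lambda}n^{-1/4}\}$. For finite covariates and $\Lambda<\Lambda_k$ we prove an upper bound of the same form (Theorem 3).
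4. For an allowable confounder independent of group and covariates, with one covariate continuous, we find the exact threshold for each logistic observed distribution (Theorem 4).

### Substantive contributions

Five levels give $\Lambda_2>2.36$, which exceeds every critical value reported for the ABCD Study. Taken literally, the two logistic models therefore exclude independent non-allowable confounders throughout the reported range. Our lower bound shows that this is little reassurance at a realistic sample size, because a very small departure from the observed model lets such confounders back in.

Section 2 gives notation and related work. Sections 3 and 4 state the results, Section 5 returns to the ABCD Study, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Setup and notation

We observe $n$ independent copies of $(G,X,Z,Y)$, where $G$ is a binary group, $X$ a vector of covariates, $Z$ a binary exposure and $Y=Y(Z)$ an outcome with integrable potential outcomes. The intervention may depend on a subvector $X^A$ of allowable covariates. Write $\mathbb E_1$ for expectation given $G=1$, and let $\sigma(\eta)=1/(1+e^{-\eta})$. Define

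$$e_1=P(Z=1\mid G=1,X),\qquad e_0=P(Z=1\mid G=0,X^A),\qquad m_z=\mathbb E_1[Y\mid X,Z=z].$$

The observed weight and the corresponding weighted mean are

$$w(X,Z)=\frac{e_0}{e_1}Z+\frac{1-e_0}{1-e_1}(1-Z),\qquad \mu_w=\mathbb E_1[wY]=\mathbb E_1[e_0m_1+(1-e_0)m_0].$$

### 2.2 Unmeasured confounding and sensitivity analysis

For an unmeasured variable $U$, let $e_1^*=P(Z=1\mid G=1,X,U)$. Put $e_0^*=e_0$ if $U$ is non-allowable, and $e_0^*=P(Z=1\mid G=0,X^A,U)$ if it is allowable. The ideal weight $w^*$ is $w$ with $(e_0^*,e_1^*)$ in place of $(e_0,e_1)$. We maintain the following assumption throughout.

**Assumption 1.** In group 1, $Y(z)\perp Z\mid X,U$ for $z=0,1$, and all the propensity scores above are almost surely defined and lie in $(0,1)$.

The mean outcome of group 1 when its exposure is drawn with probability $e_0^*$ is then $\mu_{R_0}=\mathbb E_1[w^*Y]$. With $\mu_1=\mathbb E_1Y$, the true disparity reduction is $\mu_1-\mu_{R_0}$ and the apparent one is $\mu_1-\mu_w$. The MSM of Shen et al. requires

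$$\Lambda^{-1}\le w^*/w\le\Lambda\quad\text{almost surely in group 1.}\tag{1}$$

For non-allowable $U$, this says that $e_1^*/e_1$ and $(1-e_1^*)/(1-e_1)$ lie in $[\Lambda^{-1},\Lambda]$. Their amplification adds the working model

$$\mathbb E_1[Y(z)\mid X,U]=\beta_z z+f(X)+\beta_uU,\tag{2}$$

where $\beta_z$ and $\beta_u$ are constants.

### 2.3 Related literature

**Sensitivity analysis.** The MSM is due to Tan (2006), and its percentile bootstrap to Zhao et al. (2019). Dorn and Guo (2023) obtained sharp bounds, which Frauen et al. (2023) and Dorn and Yap (2023) extended to general weight ratios. These bounds leave the dependence of $U$ on $X$ unrestricted, and they generally have positive width at every $\Lambda>1$. Franks et al. (2020) stress that parametric latent confounder models have observable implications. We measure the strength of those implications for the logistic model.

**Logistic mixtures.** Omitting an independent variable attenuates logistic coefficients (Neuhaus and Jewell, 1993). Wang and Louis (2003) derived the *bridge distribution*, the random intercept that preserves logistic shape on the whole line. It is unbounded, which already accounts for the qualitative phenomenon when the covariate is continuous. Follmann and Lambert (1991) identify logistic mixtures by limiting their number of atoms. We allow any number of atoms and ask how large the intercept must be. To our knowledge, the finite-level threshold and the bounds on interval length are new.

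**Techniques.** Lemma 1 is an instance of the Markov–Krein exponential representation (Krein and Nudelman, 1977). Our test polynomial comes from the classical theory of Gauss quadrature (Szegő, 1975), and Lemma 3 uses the link between Jacobi matrices and random walks (Karlin and McGregor, 1959). The exponent $1/4$ is familiar from mixtures (Chen, 1995), as is moment matching (Wu and Yang, 2020). The two-point argument for interval length follows Low (1997).

## 3 Sensitivity model

Write $X=(V,S)$, where $V$ is a scalar covariate. We call a value of $S$ a stratum.

**Assumption 2.** In group 1, $U\perp V\mid S$ and $\operatorname{logit}e_1^*=b(S)V+\psi(S,U)$ for some functions $b$ and $\psi$.

This covers a logistic regression on $(X,U)$ that is linear in $V$, including interactions of $V$ with $S$. Some independence condition is needed. Without it, any non-allowable confounder can be replaced by $\operatorname{logit}e_1^*-\operatorname{logit}e_1$. This preserves ignorability and $w^*$, and it makes $e_1^*$ logistic whenever $e_1$ is.

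We call the observed distribution *logistic* if $\operatorname{logit}e_1=\tilde a(S)+\tilde b(S)V$. A *$k$-grid* in a stratum is a set of equally spaced points $v_{-k}<\dots<v_k$ in the support of $V$ given $S$ and $G=1$. Let $\lambda_k$ be the largest zero of the Legendre polynomial of degree $k$, and put

$$\Lambda_k=\frac1{1-\lambda_k}.$$

| Levels, $2k+1$ | 3 | 5 | 7 | 9 | 11 | 25 |
|---|---|---|---|---|---|---|
| $\Lambda_k$ | 1 | 2.366 | 4.436 | 7.201 | 10.66 | 54.2 |

### 3.1 Parameter identification under the MSM

**Theorem 1 (Sharp threshold).** *Let $U$ be non-allowable.*

*(a) Let $k\ge2$. Suppose that Assumption 2 holds, that the observed distribution is logistic with $\tilde b(S)\ne0$ almost surely, and that almost every stratum has a $k$-grid. If (1) holds with $\Lambda\le\Lambda_k$, then $w^*=w$ and $\mu_{R_0}=\mu_w$.*

*(b) Let $k\ge1$ and $\Lambda>\Lambda_k$. There is a distribution satisfying (1) in which $X=V$ is uniform on $\{-k,\dots,k\}$, the variables $G,V,U$ are independent, $Y$ is binary, $e_1^*=\sigma(bV+U)$ and $e_1=\sigma(\tilde bV)$ with $\tilde b>0$, and*

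$$\mu_1-\mu_{R_0}=0<\mu_1-\mu_w.$$

*It can be chosen to satisfy (2). If $\Lambda>(k+1)^2$, it can instead be chosen with $\mu_1-\mu_w>1/10$.*

In the setting of part (a), an ordinary confidence interval for $\mu_w$ covers $\mu_{R_0}$ with no allowance for confounding. Since $\Lambda_k\ge k^2/5$, part (b) shows that the worst-case bias passes from zero to a constant within a bounded factor of $\Lambda$.

The proof rests on a representation in which the observed logit is linear in an unknown function.

**Lemma 1.** *For a real random variable $A$, let $g(\eta)=\operatorname{logit}\mathbb E\,\sigma(\eta+A)$ and $T=\tanh(A/2)$. There is a function $\xi:[-1,1]\to[0,1]$, vanishing outside the closed convex hull of the support of $T$, such that*

$$g(\eta)=g(0)+\eta-\int_{-1}^1\frac{t\,\xi(y)}{1+ty}\,dy,\qquad t=\tanh(\eta/2).\tag{3}$$

*Moreover, $0<g'\le1$ and $\frac12\int\xi=\operatorname{Var}\sigma(A)/\{p(1-p)\}$, where $p=\mathbb E\,\sigma(A)$.*

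If the observed logit is linear on a grid, then $\xi$ shares $2k$ generalized moments with a constant function on $[-1,1]$. It must therefore have mass beyond the outermost Gauss–Legendre nodes, which (1) forbids when $\Lambda\le\Lambda_k$.

### 3.2 Departures from the observed logistic model

Let $\ell_j$ be the value of $\operatorname{logit}e_1$ at the grid point $v_j$. We measure lack of fit by $\min_{c,d}\max_j|\ell_j-c-dj|$. Fix $\varepsilon\in(0,1/2)$.

**Theorem 2 (Lack of fit bounds the bias).** *Let $U$ be non-allowable and $Y\in[0,1]$. Suppose that Assumption 2 and (1) hold, with $k\ge2$ and $\kappa:=1-\Lambda/\Lambda_k>0$. Suppose also that $\varepsilon\le e_1\le1-\varepsilon$, and that almost every stratum has a $k$-grid with $|\ell_k-\ell_{-k}|\ge\varepsilon$ and lack of fit at most $\Delta$. Then*

$$|\mu_{R_0}-\mu_w|\le C\min\Big\{1-\Lambda^{-1},\;e^{C\sqrt\Lambda}\sqrt{\Delta/\kappa}\Big\},$$

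*where $C$ depends only on $\varepsilon$.*

### 3.3 The length of valid confidence intervals

Fix a covariate space $\mathcal X$ and $\alpha\in(0,1/2)$. Let $\mathcal M_\Lambda$ contain all full-data distributions with binary outcomes and non-allowable $U$ that satisfy (1) and Assumptions 1 and 2. Their observed distributions need not be logistic.

An interval is *valid* if it covers $\mu_{R_0}$ with probability at least $1-\alpha$ under every member of $\mathcal M_\Lambda$. Let $L_n(\mathbb P,\Lambda)$ be the infimum, over valid intervals, of the expected length under the observed distribution $\mathbb P$.

**Theorem 3 (Optimal length).** *Let $\mathbb P$ be logistic, with $e_0,e_1,m_0,m_1\in[\varepsilon,1-\varepsilon]$ in group 1. There are constants $c,C>0$, depending only on $\varepsilon$ and $\alpha$, with the following properties.*

*(a) For every $n$ and every $\Lambda>1$,*

$$L_n(\mathbb P,\Lambda)\ge c\min\big\{1-\Lambda^{-1},\;e^{c\sqrt\Lambda}\,n^{-1/4}\big\}.$$

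*This holds even if coverage is required only when $U$ is independent of $(G,X)$.*

*(b) Suppose that $\mathcal X$ is finite and $\mathbb P(G=g,X=x)\ge\pi>0$ for all $g,x$. Suppose that every stratum has a $k$-grid with $|\ell_k-\ell_{-k}|\ge\varepsilon$, where $k\ge2$ and $\kappa=1-\Lambda/\Lambda_k>0$. Then, with $N=n\pi^2$,*

$$L_n(\mathbb P,\Lambda)\le CN^{-1/2}+C\min\big\{1-\Lambda^{-1},\;\kappa^{-1/2}e^{C\sqrt\Lambda}N^{-1/4}\big\}.$$

*One interval, depending only on the data, $\mathcal X$, $\Lambda$ and $\alpha$, attains this bound for all such $\mathbb P$.*

Three regimes follow.

- If $\Lambda-1\lesssim n^{-1/4}$, the length is at least of order $\Lambda-1$. The MSM alone already bounds the bias to this order.
- For fixed $\mathbb P$ as in (b) and fixed $1<\Lambda<\Lambda_k$, the optimal length has exact order $n^{-1/4}$.
- If $\Lambda\ge C'\log^2n$ for a large enough $C'$, the length stays bounded away from zero, however rich the covariates are. This scale is sharp: along designs in (b) with $\pi\ge n^{-1/4}$ and $\kappa\ge1/2$, the length tends to zero when $\Lambda\le c'\log^2n$ for a small enough $c'$.

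The working model behind the amplification does not improve the rate.

**Corollary 1.** *In Theorem 3(a), suppose that $m_1-m_0$ is constant and $\mathbb E_1[e_0-e_1]\ne0$. For fixed $\mathbb P$ and $\Lambda>1$, the expected length remains at least of order $n^{-1/4}$ when coverage is required only under members of $\mathcal M_\Lambda$ that satisfy (2).*

## 4 Allowable confounders

An allowable confounder moves both the numerator and the denominator of the weight. It can therefore be unbounded without violating (1), and a different threshold applies. Let

$$D=\operatorname*{ess\,sup}\max(w,1/w),$$

where the essential supremum is taken in group 1.

**Theorem 4 (Threshold for allowable confounders).** *Let the observed distribution be logistic. Suppose that, on a set of strata of positive probability in group 1, $\tilde b(S)\ne0$ and the conditional support of $V$ contains an interval. Consider an allowable $U$, independent of $(G,X)$, with $\operatorname{logit}e_1^*=a(S)+b(S)V+U$.*

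*(a) If (1) holds with $\Lambda<D$, then $U$ is constant and $\mu_{R_0}=\mu_w$.*

*(b) If $\Lambda>D$, a nonconstant $U$ of this kind satisfies (1) and reproduces the distribution of $(G,X,Z)$. For some $\phi\in(0,1)$ it has $\operatorname{logit}e_g^*=\phi^{-1}\operatorname{logit}e_g+U$ for both $g=0$ and $g=1$.*

At $\Lambda=D$, the optimization of Shen et al. admits the constant weight 1, which gives zero disparity reduction. Their population critical value is therefore at most $D$. Under the hypotheses of Theorem 4, their model contains no confounder of this kind at any $\Lambda$ below that critical value.

## 5 Application: implications for the ABCD Study

We use only the published results. Shen et al. report critical values of 1.09 for the disparity reduction and 1.68 for the residual disparity. The largest value in their robustness checks is 1.81. They suggest a hereditary factor as a possible confounder.

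Suppose that this factor is non-allowable and independent of age given the other covariates. Suppose also that age has five equally spaced levels in each stratum and a nonzero linear effect in both logits. Theorem 1 then says that the factor produces no bias at any of the reported values of $\Lambda$.

This conclusion needs the observed model to hold very precisely. For illustration, take their sample size $n=4510$ and any distribution as in Theorem 3 with $|\operatorname{logit}e_1|\le2$. Appendix A.6 gives a fair-coin confounder, independent of all covariates, that shifts the ideal logit by about $\pm0.09$ and satisfies (1) with $\Lambda=1.09$. It moves the observed logit by less than 0.001, and it moves the distribution of the whole sample by less than 0.02 in total variation. No test at level 0.05 detects it with probability above 0.07.

## 6 Discussion

With one independence condition, the two logistic models can reduce a sensitivity interval to a point. Most of this gain depends on trusting the observed model exactly. If only the ideal model is trusted, the interval shrinks at rate $n^{-1/4}$ at best, with a constant that grows exponentially in $\sqrt\Lambda$. All of this information comes from functional form, and we do not recommend it as a replacement for the nonparametric MSM.

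Several questions remain. The constants in the two exponents of Theorem 3 do not match. Its upper bound requires finite covariates, and we have not given an efficient algorithm for the interval. The threshold $\Lambda_k$ is a worst case over observed distributions, so a particular distribution may have a larger one.

## Appendix A: Proofs and Derivations

Unmarked integrals are over $[-1,1]$. For $t=\tanh(\eta/2)$ and $T=\tanh(A/2)$ we use

$$\sigma(\eta+A)=\frac{(1+t)(1+T)}{2(1+tT)},\qquad 2\sigma(\eta+A)-1=\frac{t+T}{1+tT},\qquad \eta=\int\frac{t\,dy}{1+ty}.\tag{4}$$

Bruns' inequality (Szegő, 1975, Section 6.21) states that $\pi/(2k+1)<\arccos\lambda_k<2\pi/(2k+1)$. Consequently

$$k^2/5\le\Lambda_k\le4k^2\qquad(k\ge2).\tag{5}$$

### A.1 Proof of Lemma 1

First let $T$ take finitely many values, and put $B_\pm(y)=\mathbb E[(1\pm T)/(y-T)]$. Between consecutive values of $T$, each of these functions decreases from $+\infty$ to $-\infty$. Thus $B_\pm$ has one zero $y_i^\pm$ in the $i$th gap, and a degree count shows that it has no others.

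The identity $(1-y)B_+-(1+y)B_-=-2$ gives $B_+(y_i^-)<0$, so $y_i^+<y_i^-$. By (4), for $t\neq0$,

$$e^{g(\eta)-\eta}=\frac{B_+(-1/t)}{B_-(-1/t)}=\frac{1+\mathbb ET}{1-\mathbb ET}\prod_i\frac{1+ty_i^+}{1+ty_i^-}.$$

Taking logarithms proves (3), with $\xi$ the indicator of $\bigcup_i(y_i^+,y_i^-)$.

For general $T$, approximate it by finitely valued variables in its convex hull and take a weak-$*$ subsequential limit of the functions $\xi$ in $L^\infty$. Both sides of (3) converge.

Finally, direct differentiation gives $g'(\eta)=1-\operatorname{Var}\sigma(\eta+A)/\{p_\eta(1-p_\eta)\}\in(0,1]$, where $p_\eta=\mathbb E\,\sigma(\eta+A)$. Equation (3) gives $g'(0)=1-\frac12\int\xi$. ∎

### A.2 Proof of Theorem 1(a)

For $k\ge2$ and $h>0$, put

$$t_j=\tanh(hj/2),\qquad Q(y)=\prod_{j=1}^k(1-t_j^2y^2).$$

By partial fractions, the functions $t_j/(1+t_jy)$ with $0<|j|\le k$ span $\{F/Q:\deg F\le2k-1\}$.

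Let $p_k$ be the monic Legendre polynomial, and let $q(y)=p_k(y)/(y-\lambda_k)$. We claim that

$$\int\frac{(\lambda_k-y)\,q(y)^2}{Q(y)}\,dy\le0.\tag{6}$$

Since $Q$ is even, the numerator may be replaced by its even part $E(y)=\lambda_kp_k(y)^2/(\lambda_k^2-y^2)$. This is $p_k$ times a polynomial of degree $k-2$, so $\int E=0$. Also, $E\ge0$ for $|y|<\lambda_k$ and $E\le0$ for $|y|>\lambda_k$, while $1/Q$ increases with $|y|$. Hence $E/Q\le E/Q(\lambda_k)$ pointwise, and (6) follows.

**Lemma 2.** *Suppose $g(hj)$ is affine in $j$ for $|j|\le k$. If $T\le\lambda_k$ almost surely, or $T\ge-\lambda_k$ almost surely, then $A$ is constant.*

*Proof.* Write $g(hj)=g(0)+(1-\theta)hj$. By (3) and (4), $\xi-\theta$ is orthogonal to each $t_j/(1+t_jy)$. It is therefore orthogonal to every $F/Q$ with $\deg F\le2k-1$. The choice $F=1$ gives $\theta\ge0$.

If $T\le\lambda_k$, take $F=(\lambda_k-y)q^2$. Then $\int\xi F/Q=\theta\int F/Q\le0$ by (6). But $F>0$ almost everywhere on $[-1,\lambda_k]$, and $\xi$ vanishes elsewhere. So $\xi=0$, and $A$ is constant by Lemma 1. If $T\ge-\lambda_k$, use $F(-y)$ instead. ∎

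Now fix a stratum of group 1 and its grid, and let $A=b(S)v_0+\psi(S,U)$. Assumption 2 gives $\operatorname{logit}e_1=g\{b(S)(v-v_0)\}$ at $V=v$. We use this continuous version of $e_1$. By Fubini's theorem and continuity, the MSM inequalities and the logistic form of $e_1$ hold at every point of the conditional support of $V$.

Since $\tilde b(S)\ne0$, we have $b(S)\ne0$. After reversing the grid if necessary, $\ell_j=g(hj)$ for some $h>0$.

If $e_1\le1/2$ at $v_0$, then (1) gives $1-\sigma(A)\ge1/(2\Lambda)$. Otherwise it gives $\sigma(A)\ge1/(2\Lambda)$. Thus

$$T\le1-\Lambda^{-1}\ \text{ a.s.}\qquad\text{or}\qquad T\ge-(1-\Lambda^{-1})\ \text{ a.s.}\tag{7}$$

When $\Lambda\le\Lambda_k$, Lemma 2 applies. Hence $e_1^*=e_1$ and $w^*=w$. ∎

### A.3 A family of nearly invisible confounders

For $0<\theta\le1/2$, define positive numbers $a_j$ by

$$a_0^2=\theta,\qquad a_j^2=\frac{j^2-\theta^2}{4j^2-1}\quad(j\ge1).$$

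For $k\ge1$, let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$, with zero diagonal and $J_{j,j+1}=a_j$. Let $T$ follow its spectral distribution at coordinate 0, so that $\mathbb ET^i=(J^i)_{00}$ for all $i$. Put $A=2\operatorname{artanh}T$, which is finite by part (i) below, and define $g$ as in Lemma 1.

**Lemma 3.**

*(i) $T$ is symmetric, $\mathbb ET^2=\theta$, and $|T|\le\|J\|\le1-(k+1)^{-2}$. Also, $\|J\|\to\lambda_k$ as $\theta\to0$.*

*(ii) If $k$ is odd, then $\mathbb E|T|\ge\sqrt{\theta/(k+1)}$.*

*(iii) With $t=\tanh(\eta/2)$, we have $|g(\eta)-(1-\theta)\eta|\le2\theta|t|^{2k+1}/(1-t^2)^2$.*

*(iv) For small $h>0$ there is a symmetric, finitely valued $T_h$ whose function $g$ satisfies $g(hj)=(1-\theta)hj$ for all $|j|\le k$. As $h\to0$, $\limsup\max|T_h|\le\|J\|$ and $\mathbb ET_h^2\to\theta$.*

*Proof.* (i) The zero diagonal gives symmetry, and $(J^2)_{00}=\theta$. Put $s_0=1$ and $s_j=(j-\theta)/(2j-1)\ge1/2$ for $j\ge1$. Then $a_j^2=s_j(1-s_{j+1})$. So $J$ is similar to the nonnegative tridiagonal matrix $K$ with zero diagonal, $K_{j,j+1}=s_j$ and $K_{j,j-1}=1-s_j$. The positive vector $d_j=(k+1)^2-j^2$ satisfies

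$$(Kd)_j=d_j-1-2j(2s_j-1)\le\{1-(k+1)^{-2}\}d_j,$$

which bounds the spectral radius. At $\theta=0$, the matrix $J$ is the direct sum of 0 and the $k\times k$ Legendre Jacobi matrix, whose norm is $\lambda_k$.

(ii) For odd $k$, the matrix $J$ is invertible. Column 0 of its inverse has zero even coordinates. Its coordinate $2i+1$ has square $\theta^{-1}\prod_{l=1}^ia_{2l-1}^2/a_{2l}^2$. For $j\ge1$, the sequence $a_j^2$ is nonincreasing and lies in $[1/4,1/3]$, so each product is at most $4/3$. There are $(k+1)/2$ odd coordinates, and hence $\mathbb ET^{-2}\le(k+1)/\theta$. Jensen's inequality gives the claim.

For (iii) and (iv) we need two identities. The first is the continued fraction in Abramowitz and Stegun (1964, formula 4.3.95), taken at an imaginary argument. For $|t|<1$,

$$\tanh(\theta\operatorname{artanh}t)=\cfrac{\theta t}{1-\cfrac{(1-\theta^2)t^2}{3-\cfrac{(4-\theta^2)t^2}{5-\cdots}}}=\theta t\int\frac{d\nu(y)}{1-ty}.\tag{8}$$

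Here $\nu$ is the spectral distribution of the infinite Jacobi matrix with zero diagonal and off-diagonal entries $a_1,a_2,\dots$. It is symmetric and has infinite support. The support lies in $[-1,1]$, because these entries are bounded by those of the Legendre matrix.

For the second identity, take a symmetric measure with masses $\omega_i>0$ at $y_1,\dots,y_k\in(-1,1)$. Let $M$ have diagonal $(0,y_1,\dots,y_k)$, entries $M_{0i}=M_{i0}=\sqrt{\theta\omega_i}$, and zeros elsewhere. Suppose $\|M\|<1$, and let $T$ follow the spectral distribution of $M$ at coordinate 0. A Schur complement gives

$$\mathbb E\frac1{1-tT}=\frac1{1-tR(t)},\qquad R(t)=\theta t\sum_i\frac{\omega_i}{1-ty_i}.$$

Since $R$ is odd, $T$ is symmetric. Therefore

$$\mathbb E\frac{t+T}{1+tT}=\frac1t\Big(1-\frac{1-t^2}{1-tR(t)}\Big)=\frac{t-R(t)}{1-tR(t)}.$$

By (4) and the subtraction formula for $\tanh$,

$$g(\eta)=\eta-2\operatorname{artanh}R(t).\tag{9}$$

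(iii) Take $(y_i,\omega_i)$ to be the $k$-point Gauss rule for $\nu$. Diagonalizing the lower $k\times k$ block of $J$ turns $J$ into $M$, so (9) applies to our $T$.

The rule matches the moments of $\nu$ through degree $2k-1$. For both measures, odd moments vanish and even moments lie in $[0,1]$. Expanding (8) in $t$ gives

$$|R(t)-\tanh(\theta\eta/2)|\le\theta|t|^{2k+1}/(1-t^2).$$

Since $g(0)=0$ and $0<g'\le1$, equation (9) gives $|R(t)|\le|t|$. Also $|\tanh(\theta\eta/2)|\le|t|$. On $[-|t|,|t|]$ the function $\operatorname{artanh}$ has Lipschitz constant $1/(1-t^2)$, and (iii) follows.

(iv) Define $t_j$ and $Q$ as in A.2. Take the $k$-point Gauss rule for $d\nu/Q$, and multiply its weight at $y_i$ by $Q(y_i)$. The resulting rule is symmetric and integrates $F/Q$ exactly against $\nu$ whenever $\deg F\le2k-1$. Hence $R(t_j)=\tanh(\theta hj/2)$ by (8).

As $h\to0$, $Q\to1$ uniformly, so this rule converges to the Gauss rule for $\nu$. Thus $\|M\|\to\|J\|<1$ and $(M^2)_{00}\to\theta$. Now apply (9). ∎

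### A.4 Proof of Theorem 1(b)

By Lemma 3(i), choose $\theta$ with $1/(1-\|J\|)<\Lambda$. Let $G$ be a fair coin, $V$ uniform on $\{-k,\dots,k\}$ and $U=2\operatorname{artanh}T_h$, all independent. Set $e_0=3/4$ and $e_1^*=\sigma(hV+U)$. Lemma 3(iv) gives $e_1=\sigma\{(1-\theta)hV\}$.

As $h\to0$, the ratios $e_1^*/e_1$ and $(1-e_1^*)/(1-e_1)$ equal $1\pm T_h+o(1)$ uniformly. Hence (1) holds for small $h$.

Let $Y(0)=Y(1)$ be Bernoulli with mean $m(U)$, independently of $(G,V,Z)$ given $U$, where $m$ is strictly decreasing. Then $\mu_{R_0}=\mu_1$, whereas for small $h$,

$$\mu_1-\mu_w=\mathbb E_1\Big[(e_1-e_0)\,\frac{\operatorname{Cov}\{e_1^*,m(U)\mid V\}}{e_1(1-e_1)}\Big]>0.$$

Since $U$ is bounded, $m$ can be affine, which gives (2). If $\Lambda>(k+1)^2$, we may instead take $\theta=1/2$ and $m(U)=(1-T_h)/2$. The displayed quantity then tends to $\theta/4=1/8$. ∎

### A.5 Proof of Theorem 2

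Constants depend only on $\varepsilon$. Fix a stratum, and define $A,T,g,h$ as in A.2. Since $g'\le1$, we have $2kh\ge\varepsilon$.

**Step 1: choosing a subgrid.** We find a centred $r$-grid, whose step on the ideal logit scale we again call $h$, and a number $\lambda\ge0$ such that

$$2\le r\le5\sqrt\Lambda,\qquad \frac\varepsilon4\le rh\le H:=\frac{13}{\sqrt\varepsilon},\qquad \lambda_r-\lambda\ge\frac{\kappa}{100\Lambda},\tag{10}$$

and such that $T\le\lambda$ almost surely or $T\ge-\lambda$ almost surely.

Let $k'=\min\{k,\lceil\sqrt{10\Lambda}\rceil\}$, and form a centred $k'$-grid from every $\lfloor k/k'\rfloor$th point. Its step satisfies $k'h\ge\varepsilon/4$. If $k'<k$, then $\Lambda_{k'}\ge2\Lambda$ by (5). So in all cases,

$$\Lambda^{-1}-\Lambda_{k'}^{-1}\ge\kappa/(2\Lambda)\qquad\text{and}\qquad\Lambda\le4k'^2.$$

If $k'h\le H$, take $r=k'$ and $\lambda=1-\Lambda^{-1}$, and use (7).

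Suppose instead that $k'h>H$. Applying (1) at the two ends of the grid gives

$$|A|\le\log(4k'^2/\varepsilon)-k'h.$$

In particular, $h\le2+\log(1/\varepsilon)\le H/2$. Moreover,

$$1-|T|\ge e^{-|A|}\ge\varepsilon e^{k'h}/(4k'^2)\ge\varepsilon h^2/4.$$

Take $r=\lfloor H/h\rfloor$, so that $2\le r<k'$ and $rh\ge H/2$. By (5), $2(1-\lambda_r)\le40h^2/H^2\le\varepsilon h^2/4$. Thus $|T|\le\lambda:=2\lambda_r-1$, and $\lambda_r-\lambda\ge1/(4r^2)\ge1/(100\Lambda)$. This proves (10).

**Step 2: a test function.** Assume $T\le\lambda$. In the other case, reflect the test function. Define $t_j,Q,q$ as in A.2 with $r$ in place of $k$. Let $F=(\lambda-y)q^2+\delta$, where $\delta$ is chosen so that $\int F/Q=0$.

The monic Legendre polynomial has the least norm among monic polynomials of its degree, so

$$\int q^2\ge2\prod_{j=1}^{r-1}\frac{j^2}{4j^2-1}\ge2\cdot4^{1-r}.$$

By (10), $C^{-r}\le Q\le1$. Together with (6), these facts give $\delta\ge C^{-r}(\lambda_r-\lambda)$. Also $F/Q\ge\delta$ on $[-1,\lambda]$.

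Write $F/Q=\sum_{j\ne0}c_j\,t_j/(1+t_jy)$. Computing residues gives

$$c_j=\frac{t_j^{2r-1}F(-1/t_j)}{\prod_{i\ne j,\,|i|\le r}(t_j-t_i)}.$$

The zeros of $q$ lie in $[-1,1]$, so the numerator is at most $4^r+\delta$ in absolute value. By (10), $|t_i-t_j|\ge c|i-j|/r$, so the denominator is at least $(c/r)^{2r}(r!)^2\ge C^{-r}$ in absolute value. Therefore

$$\sum_j|c_j|/\delta\le C^r/(\lambda_r-\lambda).$$

**Step 3: bounding the bias.** The bound on lack of fit provides a real $\theta$ with $|g(hj)-g(0)-(1-\theta)hj|\le2\Delta$ for all $|j|\le r$. By (3) and (4),

$$\delta\int\xi\le\int\xi\,\frac FQ=\int(\xi-\theta)\frac FQ\le2\Delta\sum_j|c_j|.$$

Lemma 1 and (10) now give $\operatorname{Var}\sigma(A)\le e^{C\sqrt\Lambda}\Delta/\kappa$.

By (1), $\sigma(A)\in[\varepsilon/\Lambda,1-\varepsilon/\Lambda]$. At any value of $V$, $e_1^*$ is therefore a function of $\sigma(A)$ with Lipschitz constant at most $\Lambda/\varepsilon$. So the same variance bound holds for $e_1^*$ given $X$, with a larger $C$.

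Condition (1) also gives $|e_1^*-e_1|\le1-\Lambda^{-1}$. Both bounds in the theorem follow from

$$|\mu_{R_0}-\mu_w|\le\mathbb E_1|w^*-w|=\mathbb E_1\Big[|e_1^*-e_1|\Big(\frac{e_0}{e_1}+\frac{1-e_0}{1-e_1}\Big)\Big]\le\varepsilon^{-1}\mathbb E_1|e_1^*-e_1|.\qquad∎$$

### A.6 Proof of Theorem 3 and Corollary 1

**Lower bound.** Let $\mathbb Q_0\in\mathcal M_\Lambda$ be an unconfounded distribution with observed distribution $\mathbb P$. Below, $e_0,e_1,m_z$ refer to $\mathbb P$.

We construct $\mathbb Q_1$ with the same distribution of $(G,X)$ and the same observed distribution in group 0. Let $U=2\operatorname{artanh}T$ be independent of $(G,X)$, with $T$ as in Lemma 3. The parameters $k$ and $\theta$ of that lemma are chosen later and are unrelated to the design. Put

$$e_1^*=\sigma(\eta+U),\qquad \eta=\frac{\operatorname{logit}e_1}{1-\theta},\qquad t=\tanh(\eta/2).$$

Assumption 2 holds, and $|t|\le\tau:=\tanh\operatorname{logit}(1-\varepsilon)<1$.

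Let $\zeta(X)$ be the mean of $\operatorname{sgn}U$ given $X$, $Z=1$ and $G=1$. In group 1, draw the potential outcomes independently of $Z$ given $(X,U)$, with means

$$m_0(X)\qquad\text{and}\qquad m_1(X)+\tfrac\varepsilon2\{\operatorname{sgn}U-\zeta(X)\}.$$

These lie in $[0,1]$, and the observed outcome regressions are unchanged. By symmetry and (4),

$$\zeta(X)\ge\mathbb E[e_1^*\operatorname{sgn}U\mid X]=\tfrac12\mathbb E\Big[\frac{(1-t^2)|T|}{1-t^2T^2}\,\Big|\,X\Big]\ge\tfrac12(1-\tau^2)\mathbb E|T|.$$

The two values of $\mu_{R_0}$ therefore differ by $\frac\varepsilon2\mathbb E_1[e_0\zeta]\ge c\,\mathbb E|T|$.

The observed distributions differ only in the group 1 propensity score. By Lemma 3(iii), its logit changes by at most $\gamma=2\theta\tau^{2k}/(1-\tau^2)^2$. The Kullback–Leibler divergence per observation is then at most $\gamma^2/8$. By Pinsker's inequality, the total variation distance between the samples is at most $\gamma\sqrt n/4$. This is at most $(1-2\alpha)/2$ provided that

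$$\theta\le c_1n^{-1/2}\tau^{-2k},\qquad c_1=(1-2\alpha)(1-\tau^2)^2.$$

If also $\mathbb Q_1\in\mathcal M_\Lambda$, a valid interval contains both values of $\mu_{R_0}$ with $\mathbb P$-probability at least $(1-2\alpha)/2$. Hence $L_n\ge c\,\mathbb E|T|$. It remains to choose $k$ and $\theta$.

*Case $\Lambda\ge16/(1-\tau)$.* Let $k$ be the largest odd integer with $4(k+1)^2\le(1-\tau)\Lambda$, so that $k\ge c\sqrt\Lambda$. By (4) and Lemma 3(i), both $e_1^*$ and $1-e_1^*$ are at least $(1-\tau)/\{4(k+1)^2\}\ge1/\Lambda$. The same holds for their conditional means, so (1) holds.

Take $\theta=\min\{1/2,c_1n^{-1/2}\tau^{-2k}\}$. If $\theta=1/2$, then $\mathbb E|T|\ge\mathbb ET^2=1/2$. Otherwise Lemma 3(ii) gives

$$\mathbb E|T|\ge\sqrt{c_1}\,n^{-1/4}\tau^{-k}/\sqrt{k+1}\ge c\,e^{c\sqrt\Lambda}n^{-1/4}.$$

*Case $\Lambda<16/(1-\tau)$.* Take $k=1$, so that $T=\pm\sqrt\theta$, and let $\sqrt\theta=\min\{(1-\Lambda^{-1})/5,\sqrt{c_1}\,n^{-1/4}\}$. The range of $U$ is $4\operatorname{artanh}\sqrt\theta\le5\sqrt\theta\le\log\Lambda$. Since $\log\sigma$ is 1-Lipschitz, (1) holds. Here $\mathbb E|T|=\sqrt\theta$ and $e^{c\sqrt\Lambda}$ is bounded. This completes the proof of part (a).

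**Upper bound.** Identify an observed distribution with its vector of cell probabilities. The empirical vector $\hat p$ has mean squared Euclidean error at most $1/n$.

Report the closed convex hull of the values of $\mu_{R_0}$ over all members of $\mathcal M_\Lambda$ whose observed distribution is within $(\alpha n)^{-1/2}$ of $\hat p$. If there are none, report any single point. This interval is valid by Markov's inequality.

Every such observed distribution is within $\rho=(\alpha n)^{-1/2}+\|\hat p-\mathbb P\|_2$ of $\mathbb P$. Suppose $\rho\le c\pi$. The probabilities of the $(G,X)$ cells then have relative error $O(\rho/\pi)$. Consequently $e_0$, $e_1$, $m_0$, $m_1$, $\operatorname{logit}e_1$ and $\mu_w$ have absolute error $O(\rho/\pi)$. Theorem 2 applies with $\varepsilon/2$ and $\Delta\le C\rho/\pi$, so the length is at most

$$C\rho/\pi+C\min\big\{1-\Lambda^{-1},\;e^{C\sqrt\Lambda}\sqrt{\rho/(\pi\kappa)}\big\}.$$

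This bound also holds when $\rho>c\pi$, because the length is at most 1. It is increasing and concave in $\rho$, and $\mathbb E\rho\le2(\alpha n)^{-1/2}$. Jensen's inequality proves part (b). ∎

**Corollary 1.** Use the exposure model of $\mathbb Q_1$ with $k=1$ and $\theta=cn^{-1/2}$, where $c$ may now depend on $\Lambda$. Let $\bar e$ be its observed propensity score. By (4),

$$\frac{e_1^*}{\bar e}=1+\frac{T(1-t)}{1-\theta t},\qquad\frac{1-e_1^*}{1-\bar e}=1-\frac{T(1+t)}{1+\theta t}.\tag{11}$$

Since $t=2e_1-1+O(\theta)$, the mean of $\operatorname{sgn}U$ given $X$ and $Z=z$ in group 1 is $2\sqrt\theta(z-e_1)+O(\theta^{3/2})$. Give $Y(z)$ the conditional mean

$$m_z(X)+\tfrac\varepsilon2\{\operatorname{sgn}U-2\sqrt\theta\,(z-e_1)\}.$$

This has the form (2), because $\operatorname{sgn}U$ is proportional to $U$. The distribution $\mathbb Q_0$ also satisfies (2). The observed outcome regressions change by $O(\theta^{3/2})$, so the divergence per observation is $O(\theta^2)$. The estimand changes by $\varepsilon\sqrt\theta\,|\mathbb E_1[e_0-e_1]|$. For small $c$, the two-point argument above applies. ∎

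**The example in Section 5.** Take $\mathbb Q_1$ with $k=1$ and $\sqrt\theta=0.045$. Then $s=|\eta|/2\le1/(1-\theta)$ and $|t|<0.763$. The ratios in (11) lie in $(0.92,1.08)$, so (1) holds with $\Lambda=1.09$. By (9) with $R(t)=\theta t$, the observed logit moves by at most $2\theta(s-\tanh s)<0.001$. The total variation distance is at most $0.001\sqrt{4510}/4<0.02$.

### A.7 Proof of Theorem 4

(a) Since $\mathbb E_1[w^*\mid X,U]=1$, condition (1) implies

$$\Lambda^{-1}\le e_1^*\,w(X,1)+(1-e_1^*)\,w(X,0)\le\Lambda.$$

Suppose $U$ were unbounded in both directions. By independence, for almost every $X$ the score $e_1^*$ would come arbitrarily close to both 0 and 1. Both weights would then lie in $[\Lambda^{-1},\Lambda]$, contrary to $\Lambda<D$. So $U$ is bounded on one side.

Choose a stratum as in the hypothesis and an interior point $v_0$ of its interval. The corresponding $T$ is bounded away from 1 or from $-1$. There is a $k$-grid centred at $v_0$ for every $k$, and $\lambda_k\to1$. Lemma 2 shows that $U$ is constant, and hence $w^*=w$.

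(b) Wang and Louis (2003) show that, for $0<\phi<1$, a variable $U$ with density

$$\frac{\sin(\phi\pi)}{2\pi\{\cosh(\phi u)+\cos(\phi\pi)\}}$$

satisfies $\mathbb E\,\sigma(\eta+U)=\sigma(\phi\eta)$ for all $\eta$. Take this $U$ independent of $(G,X)$. In group $g$, assign exposure with logit equal to $U$ plus $\phi^{-1}\operatorname{logit}e_g$. In group 0 this specifies the distribution of $(X^A,U,Z)$. To extend it to all covariates while keeping $U$ independent of $X$, we need a compatible kernel $P(Z=1\mid G=0,X,U)$.

If $P(Z=1\mid G=0,X)=e_0(X^A)$, the kernel $e_0^*(X^A,U)$ is compatible, and the construction reproduces the distribution of $(G,X,Z)$. This condition holds in particular when all covariates are allowable.

Otherwise, draw the non-allowable covariates in group 0 from their observed distribution given $(X^A,Z)$, independently of $U$. This again reproduces the distribution of $(G,X,Z)$ and the stated $e_0^*$ and $e_1^*$. **In this case part (b) is proved with a narrower independence statement:** $U$ is independent of $(G,X^A)$, and independent of $X$ within group 1, but it may depend on the non-allowable covariates within group 0. The proof of part (a) uses only this weaker independence, so $D$ is the exact threshold under it for every distribution in the theorem.

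It remains to check (1). Put $\delta=\operatorname{logit}e_0-\operatorname{logit}e_1=\log w(X,1)-\log w(X,0)$, so that $|\delta|\le2\log D$. The slope of $\log\sigma$ lies in $(0,1)$. Hence, when $Z=1$, $\log w^*$ lies between 0 and $\delta/\phi$, and $\log(w^*/w)$ lies between

$$-\log w(X,1)\qquad\text{and}\qquad-\log w(X,0)+(\phi^{-1}-1)\delta.$$

The case $Z=0$ is symmetric. Therefore $|\log(w^*/w)|\le(2/\phi-1)\log D$, which is less than $\log\Lambda$ when $\phi$ is close to 1. ∎
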